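# A feasible second order bundle algorithm of optimal order: one bundle serves the objective and all constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study problems whose objective and constraints are maxima of smooth pieces, where an oracle shows one piece of each function per trial point. Shifting the quadratic cuts of a common bundle according to their age makes the next trial point strictly feasible and lets it renew the oldest piece of every function simultaneously. The resulting algorithm converges globally. At a nondegenerate minimizer it reaches accuracy $\varepsilon$ with $m\log_2\ln(1/\varepsilon)+O(1)$ oracle calls (base 3 at a vertex), where $m$ is the largest number of active pieces of a single function. This count is optimal up to the additive constant, also among randomized methods. With fewer than $m$ bundle points, an aggregating method cannot even drive its stationarity measure to zero linearly.

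## 1 Introduction

We consider the nonsmooth, possibly nonconvex problem
$$\min F_0(x)\quad\text{s.t.}\quad F_b(x)\le0\ \text{ for } b=1,\dots,r,\qquad F_b=\max_{i\in I_b}h_i. \tag{1}$$
The *blocks* $I_0,\dots,I_r$ are disjoint finite sets of integers with union $I$, and the *pieces* $h_i:\mathbb R^n\to\mathbb R$ have locally Lipschitz continuous Hessians. Let $i_b(y)$ be the smallest $i\in I_b$ with $h_i(y)=F_b(y)$. One *oracle call* at a trial point $y$ returns, for each $b$, the value, gradient and Hessian of $h_{i_b(y)}$ at $y$, but not the index. We say that $y$ *reveals* these pieces.

In the algorithm of Fendl & Schichl [4, 5], each trial point supplies one quadratic cut for the objective and one for the constraint. Both models are indexed by the same set of recent points, and several constraints are first merged into their maximum. Fast convergence, however, needs recent information on every active piece, and the oracle decides which pieces are shown. This raises the question that we answer here: *can one trial point renew all models at once, and what is the best speed that a common bundle allows?*

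**Second order bundle algorithms.** The bundle-Newton method of Lukšan & Vlček [12] is proved to converge superlinearly only for smooth functions, and no rate is given for its constrained extension [4].

The closest result is due to Lewis & Wylie [10]. For $r=0$ and a nondegenerate minimizer with $m$ active pieces, their local method converges $m$-step quadratically, provided that it is started with exactly one nearby point for each piece. The survey descent of Han & Lewis [9] is a first order method which also keeps one point per piece.

Gebken & Ulbrich [6] treat unconstrained lower-$C^2$ functions. With second order models they obtain any order below $3/2$ per serious step under quadratic growth, and any order below $3$ under sharp growth. For finite maxima a serious step takes up to one call per piece. In [7] they globalize this method and report numerical evidence that the method of [10] can be started in the same way.

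**Bundle dimension.** Lewis & Wylie [10] note that a bundle without aggregation needs at least a Carathéodory number of points. Lin & Zhang [11] prove linear convergence of a proximal bundle method with aggregation when it may keep as many cuts as there are pieces.

Let $m_b$ be the number of active pieces of $F_b$ at a nondegenerate minimizer and put $m:=\max_b m_b$. Let $\nu:=3$ if $\sum_b m_b=n+1$, and $\nu:=2$ otherwise. We prove that the number of oracle calls needed to come within distance $\varepsilon$ of the minimizer is
$$m\log_\nu\ln(1/\varepsilon)+O(1). \tag{2}$$

- A globally convergent algorithm attains (2) without knowing $m$, $\nu$ or any problem constant. Eventually all its trial points are strictly feasible and its bundle consists of the last $m$ of them (Theorems 12 and 15).
- On arbitrarily small random $C^3$-perturbations of any nondegenerate problem, no method does better (Theorem 19). Consequently, merging the constraints replaces $m$ by $\max(m_0,m_1+\dots+m_r)$ (Corollary 20).
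- Aggregation does not compensate for a bundle of fewer than $m$ points (Theorem 21). In particular, the condition of [11] is sharp.

For $r=0$ and $\nu=2$ the local order is that of [10]. To our knowledge, the constrained result, the exact count at vertices, the global attainment of (2) and both lower bounds are new.

Section 2 collects the theory we need, Section 3 derives the method, and Section 4 contains the convergence results and the lower bounds.

We write $|\cdot|$ for the Euclidean norm, the spectral norm and cardinality, and $B(x,\delta)$ for a closed ball. The norm $\|\cdot\|_{C^s}$ is the supremum of the derivatives of order at most $s$. Positive constants $c,C$ may change from line to line.

## 2 Optimization theory

The results of this section adapt standard stability and error bound arguments (cf. Robinson [16] and Facchinei, Fischer & Kanzow [3]).

### 2.1 Optimality conditions & stability

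Put $\chi_i:=1$ for $i\in I_0$ and $\chi_i:=0$ otherwise. For $\lambda\in\mathbb R^I_{\ge0}$ let
$$R(x,\lambda):=\Big|\sum_i\lambda_i\nabla h_i(x)\Big|+\sum_i\lambda_i\,|h_i(x)-\chi_iF_0(x)|.$$

**Definition 1.** A feasible point $\hat x$ is *stationary* if $R(\hat x,\lambda)=0$ for some $\lambda\ne0$ (the Fritz John conditions). Its active sets are
$$A:=\{i: h_i(\hat x)=\chi_iF_0(\hat x)\},\qquad A_b:=A\cap I_b,\qquad m_b:=|A_b|.$$
We call $\hat x$ a *nondegenerate minimizer* if the following conditions hold.

- (N1) The vectors $(\nabla h_i(\hat x),\chi_i)$, $i\in A$, are linearly independent.
- (N2) There are $\hat\lambda_i>0$ with $\sum_{i\in A}\hat\lambda_i(\nabla h_i(\hat x),\chi_i)=(0,1)$.
- (N3) $H:=\sum_{i\in A}\hat\lambda_i\nabla^2h_i(\hat x)$ is positive definite on $T:=\{d:\nabla h_i(\hat x)^Td=0\text{ for all } i\in A\}$.

We set $\hat\lambda_i:=0$ for $i\notin A$.

For $z=(x,v,\lambda)\in\mathbb R^n\times\mathbb R\times\mathbb R^A$ define $\Phi=(\Phi_1,\Phi_2)$ by
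$$\Phi_1(z):=\sum_{i\in A}\lambda_i(\nabla h_i(x),\chi_i)-(0,1),\qquad \Phi_2(z):=(h_i(x)-\chi_iv)_{i\in A}.$$
Then $\hat z:=(\hat x,F_0(\hat x),\hat\lambda)$ is a zero of $\Phi$. By (N1) and (N2), the Jacobian of $\Phi_2$ with respect to $(x,v)$ at $\hat z$ has independent rows and kernel $T\times\{0\}$. Hence $\nu=3$ holds exactly when $T=\{0\}$, and in that case this Jacobian is invertible.

**Proposition 2.** *At a nondegenerate minimizer there are $\delta_0,C_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let $\tilde\Phi$ be formed from functions with $\|\tilde h_i-h_i\|_{C^2}\le\delta_0$ on $B(\hat x,\delta)$. Then for $z,z'\in B(\hat z,\delta)$*
$$|z-z'|\le C_0|\tilde\Phi(z)-\tilde\Phi(z')|,\qquad\text{and}\qquad |x-x'|\le C_0|\tilde\Phi_2(z)-\tilde\Phi_2(z')|\ \text{ if }\nu=3. \tag{3}$$
*If $C_0|\tilde\Phi(\hat z)|\le\delta$, then $\tilde\Phi$ has exactly one zero in $B(\hat z,\delta)$.*

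*Proof.* Let $(d,t,\mu)$ lie in the kernel of $D:=D\Phi(\hat z)$. The rows of $\Phi_2$ give $t=0$ and $d\in T$. Those of $\Phi_1$ give $(Hd,0)+\sum\mu_i(\nabla h_i(\hat x),\chi_i)=0$. Thus $d^THd=0$, so $d=0$ and then $\mu=0$.

Take $C_0\ge2|D^{-1}|$. For small $\delta_0$ we have $|D\tilde\Phi-D|\le1/C_0$ on the ball, so $z\mapsto z-D^{-1}\tilde\Phi(z)$ is $\frac12$-Lipschitz there. This proves the first estimate. Under the last hypothesis the map sends the ball into itself, which yields the zero. The second estimate follows in the same way from the invertible Jacobian of $\Phi_2$. ∎

### 2.2 An error bound

**Definition 3.** For trial points $y_j$ put $g_{bj}:=\nabla h_{i_b(y_j)}(y_j)$. *Weights* are finitely supported families $\pi=(\pi_{bj})\ge0$. They are *normalized* if $\sum_j\pi_{0j}=1$. For $i\in I_b$ let $\lambda_i(\pi)$ be the sum of all $\pi_{bj}$ with $i_b(y_j)=i$. We define the stationarity measure
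$$\vartheta(x,\pi):=\Big|\sum_{b,j}\pi_{bj}g_{bj}\Big|+\sum_{b,j}\pi_{bj}|y_j-x|+\sum_{b\ge1}\sum_j\pi_{bj}|F_b(x)|.$$

**Proposition 4.** *Let $x$ and all $y_j$ lie in a fixed bounded set. Then*
$$R(x,\lambda(\pi))\le C\vartheta(x,\pi). \tag{4}$$
*If moreover $\pi$ is normalized and $x$ is close enough to a nondegenerate minimizer $\hat x$, then*
$$|x-\hat x|+|\lambda(\pi)-\hat\lambda|\le C\vartheta(x,\pi). \tag{5}$$

*Proof.* For $i=i_b(y_j)$, both $|\nabla h_i(x)-g_{bj}|$ and $|h_i(x)-F_b(x)|$ are at most $C|x-y_j|$. This gives (4).

Write $\lambda=\lambda(\pi)$, $R=R(x,\lambda)$ and $z=(x,F_0(x),(\lambda_i)_{i\in A})$. For $i\notin A$ the number $|h_i(x)-\chi_iF_0(x)|$ is bounded away from zero, so $\lambda_i\le CR$. Hence $|\Phi_1(z)|\le CR$. Since (N1) holds uniformly near $\hat x$, we get
$$|\lambda-\hat\lambda|\le C(R+|x-\hat x|).$$
It remains to show $|x-\hat x|\le CR$, and for this we may assume $R\le|x-\hat x|$. Then $z$ is close to $\hat z$ and $\lambda_i\ge\hat\lambda_i/2$ on $A$. Therefore $|\Phi_2(z)|\le CR$, and (3) applies with $\tilde\Phi=\Phi$ and $z'=\hat z$. ∎

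## 3 Derivation of the method

### 3.1 Theoretical basics

Let $q_{bj}$ be the second order Taylor polynomial which the oracle supplies for block $b$ at $y_j$. On bounded sets
$$|D^s(q_{bj}-h_{i_b(y_j)})(x)|\le C|x-y_j|^{3-s}\qquad(s=0,1,2). \tag{6}$$
At the minimizer of the model problem, the active cuts of a block have equal values. The piece revealed there is thus decided by the Taylor remainders, and so is the sign of each active constraint.

We take control of both by raising every cut, and raising it more the younger it is. If consecutive shifts differ by more than the remainders, the piece with the oldest active cut has the largest true value in each block. Tightening constraints by a higher order term to obtain feasibility goes back to Panier & Tits [15]. The grading by age is what selects the pieces.

**Example 5.** Let $F_0=|x_1|-x_3$ and $F_1=|x_2|+x_3$. Suppose the older of two trial points has $x_1,x_2>0$ and the younger one has $x_1,x_2<0$. With shifts $\tau$ and $2\tau$ we minimize $v$ subject to
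$$x_1-x_3+\tau\le v,\quad -x_1-x_3+2\tau\le v,\quad x_2+x_3+\tau\le0,\quad -x_2+x_3+2\tau\le0.$$
The solution $x=\frac\tau2(1,1,-3)$ is strictly feasible and reveals both pieces of the older point, which can now be discarded.

### 3.2 Presentation of the algorithm

The bundle is always a set $J_k=\{l_k+1,\dots,k\}$ of recent indices. As in [4], the trial point solves a quadratically constrained quadratic program (QCQP; for smooth problems cf. Anitescu [1] and Solodov [17]).

**Algorithm 6.**

0. *Initialization:* Take points $y_1,\dots,y_M$ with their oracle data. Set $k=M$ and $l_M=0$.
1. *Termination criterion and shift:* Compute
$$\theta_k:=\max_{j\in J_k}|y_j-y_k|+\min\{\vartheta(y_k,\pi):\pi\text{ normalized and supported on }J_k\}.$$
Stop if $\theta_k=0$. Otherwise put $\tau_k:=\theta_k^3\ln(1+1/\theta_k)$.
2. *Determination of the trial point:* Let $(y_{k+1},v_{k+1})$ solve
$$\begin{aligned}\min_{x,v}\ v\quad\text{s.t.}\quad&q_{0j}(x)+(j-l_k)\tau_k\le v&&(j\in J_k),\\ &q_{bj}(x)+(j-l_k)\tau_k\le0&&(j\in J_k,\ b\ge1),\\ &|x-y_k|^2\le\theta_k.\end{aligned}\tag{7}$$
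3. *Update:* Call the oracle at $y_{k+1}$. Let $l_{k+1}$ be the smallest $j$ for which some cut $(b,j)$ is active at the solution of (7). Increase $k$ and go to 1.

The minimum in step 1 exists because it is the minimum of a norm over a polyhedron. Step 3 is well defined because some objective cut is active. If the algorithm stops, we regard its sequence as constant from then on.

### 3.3 Presentation of the globalization

Initial bundles come from a descent method in the manner of Goldstein [8] and Mifflin [13]. As in Gebken & Ulbrich [7], the local method is attempted whenever the radius is about to be reduced.

**Algorithm 7.**

0. *Initialization:* Take a strictly feasible point $x=x^0$ and set $\delta=1$.
1. *Reset:* Let the list $Y$ consist of $x$, and the list $G$ of the objective gradient returned at $x$.
2. *Direction:* Let $g$ be the shortest vector in the convex hull of $G$. If $|g|\le\sqrt\delta$ or $|Y|>1/\delta$, go to 4.
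3. *Trial point:* Call the oracle at $y=x-\delta g/|g|$. Block $0$ is *violated* if $F_0(y)>F_0(x)-\delta|g|/2$, and a block $b\ge1$ is violated if $F_b(y)\ge0$.
   - If no block is violated, set $x=y$ and go to 1 (serious step).
   - Otherwise append $y$ to $Y$, append the gradient of one violated block to $G$, and go to 2 (null step).
4. *Local run:* Run Algorithm 6 from $Y$, with $M=|Y|$. Abandon the run as soon as (7) is infeasible, a new trial point is not strictly feasible, or one of the tests
$$\theta_k\le2^{-k/M},\qquad F_0(y_k)\le F_0(x)+\sqrt{\theta_k} \tag{8}$$
fails. These tests precede the stopping test. After abandoning a run, halve $\delta$ and go to 1.

## 4 Convergence

### 4.1 Local convergence

Let $\hat x$ be a nondegenerate minimizer and $E_k:=\max_{j\in J_k}|y_j-\hat x|$. We call $J_k$ *complete* if each $i\in A$ is revealed by some $y_j$ with $j\in J_k$, and we denote the largest such $j$ by $j(i)$. Put $\psi(t):=t^2$ if $\nu=2$, and $\psi(t):=t^3\ln(1/t)$ if $\nu=3$.

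Lemmas 9–11 use the following assumption. Their constants depend only on the problem and on $\bar M$.

**Assumption 8.** $J_k$ is complete, $|J_k|\le\bar M$ for a fixed $\bar M$, and $E:=E_k$ is positive and sufficiently small.

Near $\hat x$, a block with $A_b\neq\emptyset$ attains its maximum only at pieces from $A_b$. For every other block, $F_b\le-c$ near $\hat x$.

**Lemma 9** (Size of the shift). *We have $cE\le\theta_k\le CE$. Hence $\tau_k\le CE^3\ln(1/E)$, and $\tau_k/E^3\to\infty$ uniformly as $E\to0$.*

*Proof.* The lower bound follows from (5). For the upper bound, give the weight $\hat\lambda_i$ to the cut $(b,j(i))$ for each $i\in A_b$. Then use (N2) and the fact that $F_b(\hat x)=0$ for active constraints. ∎

The same proof shows that $E_k=0$ implies $\theta_k=0$.

**Lemma 10** (Solution of the QCQP). *Problem (7) has a unique solution $(x^+,v^+)$. Its active cuts are exactly the $(b,j(i))$ with $i\in A_b$, and $|x^+-\hat x|\le C\psi(E)$.*

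*Proof.* For $i\in A_b$ put $p_i:=q_{b,j(i)}+(j(i)-l_k)\tau_k$, and form $\tilde\Phi$ from the $p_i$. By (6) there is a fixed $\delta>0$ for which Proposition 2 applies whenever $E$ is small. By (6) and Lemma 9,
$$|\tilde\Phi_1(\hat z)|\le CE^2,\qquad|\tilde\Phi_2(\hat z)|\le C\tau_k.$$
So $\tilde\Phi$ has a zero $z^+=(x^+,v^+,\lambda^+)$ with $|z^+-\hat z|\le CE^2$ and $|x^+-\hat x|\le C\psi(E)$. In particular $\lambda^+>0$ and $|x^+-y_j|\le2E$ for $j\in J_k$. Thus
$$q_{bj}(x^+)=h_{i_b(y_j)}(x^+)+O(E^3)\qquad(j\in J_k). \tag{9}$$

We check feasibility. The cuts $(b,j(i))$ hold with equality, and the ball constraint holds because $4E^2<\theta_k$. Cuts of blocks with $A_b=\emptyset$ hold strictly. Any remaining cut belongs to a piece $i\in A$ and has $j<j(i)$. By (9), its left side at $x^+$ is at most $p_i(x^+)-\tau_k+O(E^3)$, so it also holds strictly.

Now let $(x,v)$ be feasible for (7) with $v\le v^+$, and suppose $d:=x-x^+\ne0$. Then $p_i(x)\le p_i(x^+)$ for $i\in A$, that is,
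$$\nabla p_i(x^+)^Td+\tfrac12d^T\nabla^2p_i\,d\le0.$$
Summing with the weights $\lambda_i^+$ gives $d^T(\sum\lambda_i^+\nabla^2p_i)d\le0$.

Suppose this occurred for a sequence of bundles with $E\to0$. Since $|d|\le2\sqrt{\theta_k}\to0$, an accumulation point $u$ of $d/|d|$ would satisfy $\nabla h_i(\hat x)^Tu\le0$ for all $i\in A$ and $u^THu\le0$. By (N2) we would have $u\in T$, contrary to (N3). Hence, for small $E$, we have $x=x^+$ and then $v=v^+$. ∎

**Lemma 11** (Simultaneous renewal). *The point $y_{k+1}$ is strictly feasible. In every block with $A_b\ne\emptyset$ it reveals the piece $i\in A_b$ with the smallest $j(i)$. Moreover, $J_{k+1}$ is complete, $|J_{k+1}|\le|J_k|$ and $E_{k+1}\le E_k$.*

*Proof.* Lemma 10 and (9) give
$$h_i(y_{k+1})=\chi_iv^+-(j(i)-l_k)\tau_k+O(E^3)\qquad(i\in A).$$
Within a block the $j(i)-l_k$ are distinct positive integers, because a point reveals one piece per block. Since $\tau_k/E^3$ is large, the first two claims follow.

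By Lemma 10, $l_{k+1}=\min_{i\in A}j(i)\ge l_k+1$, so the bundle does not grow. A piece with $j(i)>l_{k+1}$ stays in the bundle. A piece with $j(i)=l_{k+1}$ is the oldest of its block, so $y_{k+1}$ reveals it. Finally, $|y_{k+1}-\hat x|\le C\psi(E)\le E/2$. ∎

**Theorem 12.** *Let $\hat x$ be a nondegenerate minimizer and let $\bar M$ be given. Start Algorithm 6 from a complete bundle of $M\le\bar M$ points sufficiently close to $\hat x$. Then all new trial points are strictly feasible, and the algorithm can stop only at $\hat x$. As long as it runs, $|J_k|=m$ for $k>M+m$ and*
$$E_{k+|J_k|}\le C\psi(E_k)\le E_k/2\qquad(k\ge M). \tag{10}$$
*Consequently,*
$$|y_k-\hat x|\le\exp(-c\,\nu^{k/m}). \tag{11}$$

*Proof.* By Lemma 11, Assumption 8 persists unless $E_k=0$. The bundle $J_{k+|J_k|}$ contains only indices larger than $k$. Lemma 10 and the monotonicity of $E_k$ therefore give (10).

A piece that has just been revealed is the youngest of its block. By Lemma 11, it is not revealed again before all other pieces of $A_b$ have been. Thus, for $k\ge M+m$,
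$$\{j(i):i\in A_b\}=\{k-m_b+1,\dots,k\}.$$
Hence $l_{k+1}=k-m+1$ and $|J_{k+1}|=m$.

For (11) we may assume that the algorithm does not stop. Put $a_t:=\ln(1/E_{M+m+1+tm})$. Since $a_0$ is large, (10) gives
$$a_{t+1}\ge\nu a_t-\ln a_t-C\ge\nu a_t(1-a_t^{-1/2})\ge\tfrac32a_t.$$
So $\prod_t(1-a_t^{-1/2})>0$ and $a_t\ge c\nu^t$, which proves (11). ∎

**Remark 13.** For convex pieces, (7) is a convex QCQP. Under Assumption 8 the nonconvex case needs no global optimization either. A constraint is active at $\hat x$ exactly when $|F_b(y_k)|\le\sqrt{\theta_k}$. Two cuts of a block with $A_b\ne\emptyset$ belong to the same piece exactly when their gradients $g_{bj}$ differ by at most $\sqrt{\theta_k}$. So the system $\tilde\Phi=0$ is known.

By (5), step 1 provides an $O(E)$-approximation of its zero. Two Newton steps, which need no oracle call, reduce this error to $O(E^4)$. An error of that size does not affect Lemma 11 or Theorem 12.

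### 4.2 Global convergence

Assume that $\mathcal L:=\{x\text{ feasible}:F_0(x)\le F_0(x^0)\}$ is bounded. Let $L$ be a Lipschitz constant of all $\nabla h_i$ on a ball containing $\mathcal L+B(0,1)$.

**Lemma 14** (Null steps). *For each $\delta$, Algorithm 7 reaches step 4 after finitely many calls. If $4L\sqrt\delta\le1$, then $|Y|\le|I|$ throughout.*

*Proof.* Each serious step lowers $F_0$ by at least $\delta^{3/2}/2$, and at most $1/\delta$ null steps occur in a row. This proves the first claim.

Let $4L\sqrt\delta\le1$. Suppose $y$ reveals in block $b$ a piece $h$ which already has a gradient $g'=\nabla h(y')$ in $G$. Since $|y'-x|\le\delta$, $g'^Tg\ge|g|^2$ and $|g|>\sqrt\delta$,
$$F_b(y)=h(y)\le h(x)-\delta|g|+2L\delta^2\le F_b(x)-\delta|g|/2.$$
So $b$ is not violated. Hence the entries of $G$ belong to distinct pieces, and $|Y|=|G|\le|I|$. ∎

**Theorem 15.** *For Algorithm 7 exactly one of the following holds.*

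1. *Some local run is never abandoned. Then the trial points converge to a stationary point $\bar x\in\mathcal L$, and all but finitely many are strictly feasible. If $\bar x$ is a nondegenerate minimizer, the number of all oracle calls needed for accuracy $\varepsilon$ is at most (2).*
2. *All local runs are abandoned. Then every accumulation point of the points $x^1,x^2,\dots$ at which step 4 is entered is stationary, and none is a nondegenerate minimizer.*

*Proof.* In case 1, (7) and (8) give $|y_{k+1}-y_k|\le2^{-k/(2M)}$. So $y_k\to\bar x$, and $\bar x\in\mathcal L$ by (8). The minimizing weights $\pi^k$ of step 1 satisfy $\vartheta(y_k,\pi^k)\to0$. Divide them by their total mass, which is at least one, and pass to a subsequence in (4). This shows that $\bar x$ is stationary.

If $\bar x$ is a nondegenerate minimizer, then $E_k\le|y_k-\bar x|+\theta_k\to0$, and $\lambda(\pi^k)\to\hat\lambda$ by (5). So $J_k$ is eventually complete, and Theorem 12 applies after finitely many calls.

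In case 2, Lemma 14 shows that for large $s$ step 4 is entered at $x^s$ with $|g|\le\sqrt\delta$ and $M\le|I|$. The convex coefficients of $g$ are weights $\pi^s$ of total mass one. A constraint gradient enters $G$ only if $F_b(y)\ge0>F_b(x^s)$, and then $|F_b(x^s)|\le C\delta$. Thus
$$\vartheta(x^s,\pi^s)\le\sqrt\delta+C\delta\to0.$$
Let $\bar x$ be an accumulation point, and pass to a subsequence with $x^s\to\bar x$ and $\lambda(\pi^s)\to\bar\lambda\neq0$. By (4), $R(\bar x,\bar\lambda)=0$.

Suppose that $\bar x$ is a nondegenerate minimizer. Then $\bar\lambda$ vanishes off $A$, and by (N1) and (N2) it is a positive multiple of $\hat\lambda$. So the initial bundles along the subsequence are eventually complete, with $E_M\to0$, and Theorem 12 applies to their runs with $\bar M=|I|$. Lemma 9 and (10) give
$$\theta_k\le CE_M2^{-k/M},\qquad F_0(y_k)\le F_0(\bar x)+C\theta_k.$$
Since $F_0(\bar x)\le F_0(x^s)$, the tests (8) hold throughout such a run when $s$ is large. This run is never abandoned, a contradiction. ∎

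If the $F_b$ are convex, strict feasibility of $x^0$ makes every stationary point a minimizer. For a convex problem with a nondegenerate minimizer, the bound (2) therefore holds from every strictly feasible start.

### 4.3 Optimality of the order

A *method* is any measurable rule which, from a random seed and the first $k-1$ oracle answers, chooses a trial point $y_k$ and an approximation $x_k$. It may use infeasible points and unlimited memory, and it may be told the indices $i_b(y_k)$.

Hiding small perturbations from an algorithm is a classical device (cf. Brent, Winograd & Wolfe [2] and Nemirovski & Yudin [14]). We hide an independent perturbation in every active piece at every scale.

Fix a problem with a nondegenerate minimizer $\hat x$. Let $\varphi\in C^\infty$ be supported in the open unit ball and equal to one on $B(0,\frac12)$. If $\nu=2$, choose a unit vector $u\in T$ and put $\beta(x):=\varphi(x)u^Tx$. If $\nu=3$, put $\beta:=\varphi$. For small $\eta>0$ set
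$$\eta_l:=2^{-l}\eta,\qquad\rho_1:=\eta,\qquad\rho_{l+1}:=2^{-l}\eta_l\rho_l^\nu.$$
Let $\xi_{li}$ ($l\ge1$, $i\in A$) be uniform on $[0,1]$ and independent of each other and of the seed. Starting from $h^1:=h$, define
$$h_i^{l+1}(x):=h_i^l(x)+\xi_{li}\,\eta_l\rho_l^3\,\beta\Big(\frac{x-\hat x_l}{\rho_l}\Big)\qquad(i\in A), \tag{12}$$
and leave the other pieces unchanged. Here $\hat x_l$ is the $x$-component of the zero $\hat z_l\in B(\hat z,\delta_0)$ of the map $\Phi^l$ formed from $h^l$. Put $B_l:=B(\hat x_l,\rho_l)$.

**Lemma 16** (Nested balls). *For small $\eta$ the construction is well defined. It converges to pieces $h_i^*$ with $\|h_i^*-h_i\|_{C^3}\le C\eta$, where $C$ does not depend on $\eta$. The limit problem has a nondegenerate minimizer $x^*$ with active set $A$. For all $l$,*
$$x^*\in B_{l+1}\subseteq B(\hat x_l,\rho_l/4),\qquad h^*=h^l\text{ outside }B_l.$$

*Proof.* The term added in (12) has $C^3$-norm at most $C\eta_l$. So Proposition 2 applies to every $h^l$ and to $h^*$. It gives zeros within $C\eta$ of $\hat z$, and those of $\Phi^l$ converge to the zero of the limit map. Conditions (N1)–(N3) and the strict inequalities for $i\notin A$ persist by continuity.

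If $\nu=2$, then $\beta(0)=0$ and $\nabla\beta(0)=u$. If $\nu=3$, then $\beta(0)=1$ and $\nabla\beta(0)=0$. In both cases $|\Phi^{l+1}(\hat z_l)|\le C\eta_l\rho_l^\nu$, so (3) gives $|\hat x_{l+1}-\hat x_l|\le C\eta_l\rho_l^\nu$. This yields the inclusion of the balls for small $\eta$, and the remaining claims follow. ∎

Let $A':=A\setminus A_0$ if $\nu=3$ and $m_0=1$, and $A':=A$ otherwise. The set $A'$ contains some $A_b$ with $m_b=m$. In the exceptional case this is true because $|A\setminus A_0|=n\ge1$.

**Lemma 17** (Hitting probability). *Let $i\in A'$, and fix all random variables except $\xi_{li}$. Then every fixed point lies in $B_{l+1}$ with probability at most $C2^{-l}$.*

*Proof.* Let $\xi,\xi'$ be two values of $\xi_{li}$. Denote the corresponding zeros of $\Phi^{l+1}$ by $(x,v,\lambda)$ and $(x',v',\lambda')$. Write $\tilde h$ for the pieces $h^{l+1}$ belonging to $\xi$, and put $t:=(\xi'-\xi)\eta_l\rho_l^\nu$. By Lemma 16, the cut-off in (12) equals one near $x$ and $x'$. We claim that $|t|\le C|x-x'|$.

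If $\nu=2$, subtracting the two equations $\Phi_1^{l+1}=0$ gives
$$\sum_{a\in A}(\lambda'_a-\lambda_a)(\nabla\tilde h_a(x),\chi_a)+\lambda'_it\,(u,0)=O(|x-x'|).$$
By (N1) and $u\in T$, the vectors on the left are uniformly linearly independent for small $\eta$. Since $\lambda_i'\ge\hat\lambda_i/2$, the claim follows.

If $\nu=3$, put $\phi:=\tilde h_i$ for $i\notin A_0$. For $i\in A_0$ put $\phi:=\tilde h_i-\tilde h_a$ with some other $a\in A_0$. In both cases $\phi(x)=0=\phi(x')+t$, which again gives the claim.

Hence the values of $\xi_{li}$ for which $B_{l+1}$ contains a given point form a set of diameter at most $C\rho_{l+1}/(\eta_l\rho_l^\nu)=C2^{-l}$. ∎

Run a method on $h^*$, and let $T_l\le\infty$ be the first $k$ with $x_k\in B_l$ or $y_k\in B_l$.

**Lemma 18** (Every piece is needed). *Almost surely, for all large $l$, either $T_{l+1}>|A|(l+1)$ or every $i\in A'$ is revealed by some $y_k$ with $T_l\le k<T_{l+1}$.*

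*Proof.* For $i\in A'$, let $D_{li}$ be the event that $T_{l+1}\le|A|(l+1)$ and that no $y_k\in B_l$ with $k<T_{l+1}$ reveals $i$.

Fix the seed and all random variables except $\xi_{li}$. Consider an auxiliary oracle which uses the pieces $h^{l+1}$ but omits piece $i$ at points of $B_l$. If this empties a block, it returns zeros for that block. Its answers do not depend on $\xi_{li}$, so the method produces fixed sequences $x_k',y_k'$ with it.

Suppose that $D_{li}$ occurs and $k<T_{l+1}$. Then $y_k\notin B_{l+1}$, so the true answer at $y_k$ is that of $h^{l+1}$. If $y_k\in B_l$, piece $i$ is not revealed, and omitting it changes nothing. By induction, $(x_k,y_k)=(x_k',y_k')$ for all $k\le T_{l+1}$.

Thus one of $2|A|(l+1)$ fixed points lies in $B_{l+1}$. Lemma 17 gives $\mathbb P(D_{li})\le C(l+1)2^{-l}$, and the Borel–Cantelli lemma completes the proof. ∎

**Theorem 19.** *Take any problem (1) with a nondegenerate minimizer and any sufficiently small $\eta>0$. For every method applied to the perturbed problem $h^*$, there is almost surely a finite $K$ with*
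$$\min(|x_k-x^*|,|y_k-x^*|)\ge\exp(-K\nu^{k/m})\qquad\text{for all }k.$$
*In particular, accuracy $\varepsilon$ requires at least $m\log_\nu\ln(1/\varepsilon)-O(1)$ oracle calls.*

*Proof.* Revealing $m$ pieces of one block takes $m$ calls. Lemma 18 therefore gives, for all large $l$,
$$T_{l+1}\ge\min\big(m(l+1),\,T_l+m\big).$$
So there is a finite $K'\ge0$ with $T_l\ge ml-K'$ for all $l$.

Given $k$, take $l=\lfloor(k+K')/m\rfloor+1$. Then $k<T_l$, and by Lemma 16 both distances are at least $\frac34\rho_l$. Finally,
$$\ln(1/\rho_{l+1})=\nu\ln(1/\rho_l)+l\ln4+\ln(1/\eta)$$
implies $\ln(1/\rho_l)=O(\nu^l)$. ∎

**Corollary 20.** *If the constraints are merged into $F=\max_{b\ge1}F_b$, the optimal count is (2) with $m$ replaced by $\max(m_0,m_1+\dots+m_r)$.*

*If a call returns only the first maximal piece of an improvement function $\max(F_0-t,F_1,\dots,F_r)$, with $t$ chosen by the method, then Theorem 19 holds with $m$ replaced by $|A'|\ge\sum_bm_b-1$.*

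*Proof.* Merging changes the blocks but not (N1)–(N3), so Theorems 15 and 19 give the first claim. For the second oracle the proof of Lemma 18 is unchanged, and each call reveals only one piece. ∎

For instance, if all $r+1\ge2$ functions have two active pieces, the optimal leading coefficient is $2$ before merging and $2r$ afterwards. This compares numbers of trial points. A call for the unmerged problem returns more derivatives.

### 4.4 Minimality of the bundle dimension

With aggregation, the new weights of a block are a multiple of the old ones plus nonnegative weights on the current bundle. The next theorem uses only this property.

**Theorem 21.** *Let $x_k$ converge to a nondegenerate minimizer $\hat x$ with $m\ge2$, and let the trial points be bounded. Let $\pi^k$ be normalized weights. Suppose there are sets $J_k$ with $|J_k|<m$ and numbers $\sigma_{bk}\ge0$ such that*
$$\pi^k_{bj}\ge\sigma_{bk}\pi^{k-1}_{bj}\quad\text{for all }b,j,\qquad\text{with equality for }j\notin J_k. \tag{13}$$
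*Then $\sum_k\vartheta(x_k,\pi^k)=\infty$.*

*Proof.* Suppose that $\vartheta_k:=\vartheta(x_k,\pi^k)$ is summable, and choose $b$ with $m_b=m$. For each $k$, some $i\in A_b$ is revealed by no point of $J_k$. For this piece, (13) gives $\lambda_i(\pi^k)=\sigma_{bk}\lambda_i(\pi^{k-1})$. Since $\hat\lambda_i>0$, (5) yields for large $k$
$$|\sigma_{bk}-1|\le C(\vartheta_k+\vartheta_{k-1}).$$
Choose $k_0$ so large that $\sum_{k>k_0}|\sigma_{bk}-1|\le\frac12$ and $\lambda_i(\pi^{k_0})>0$ for all $i\in A_b$. By (13), $\pi^k_{bj}\ge\frac12\pi^{k_0}_{bj}$ for all $k\ge k_0$.

The point $\hat x$ reveals only one piece of block $b$, while $m\ge2$. So some $y_j\ne\hat x$ has $\pi^{k_0}_{bj}>0$. Then $\vartheta_k\ge\frac12\pi^{k_0}_{bj}|y_j-x_k|$ does not tend to zero, a contradiction. ∎

**Corollary 22.** *Let $\hat x$ be a nondegenerate minimizer, and let the following algorithms use the oracle of Section 1.*

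1. *Run the algorithm of [4] with maximal bundle dimension $M<m$. In its notation, suppose that $x_k\to\hat x$ and that $\bar\kappa^k$ and $H_k^{-1}$ are bounded. Then its termination quantity satisfies $\sum_kw_k^{1/\omega}=\infty$, where $\omega=\max(2,\omega_1,\omega_2)$. In particular, $w_k$ does not converge to zero R-linearly.*
2. *Let $r=0$ and let $F_0$ be strongly convex. Run [11, Algorithm 1] on $\mathbb R^n$ with at most $B<m$ oracle cuts. Then the number of iterations until its termination quantity satisfies $\Delta_t\le\varepsilon$ is not $O(\varepsilon^{-p})$ for any $p<\frac12$.*

*Proof.* 1. By [4, Section 4.2], the aggregates $\tilde g_p^k$ and $\bar\kappa^{k+1}\tilde{\hat g}_p^k$ are combinations of the transported gradients of the trial points. The coefficients form normalized weights $\pi^k$ satisfying (13). Transport changes $g_{bj}$ by at most $C|y_j-x_k|$, and the line search keeps the trial points bounded. The definitions of $w_k$ and of the aggregated locality measures give
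$$w_k\ge\tfrac12|H_k(\tilde g_p^k+\bar\kappa^{k+1}\tilde{\hat g}_p^k)|^2+\gamma_1(\tilde s_p^k)^{\omega_1}+\bar\kappa^{k+1}\big(\gamma_2(\tilde{\hat s}_p^k)^{\omega_2}+|F(x_k)|\big),$$
$$\tilde s_p^k+\bar\kappa^{k+1}\tilde{\hat s}_p^k\ge\sum_{b,j}\pi_{bj}^k|y_j-x_k|.$$
Hence $\vartheta(x_k,\pi^k)\le Cw_k^{1/\omega}$ whenever $w_k\le1$, and Theorem 21 applies.

2. Let $x^t$ be the center, $\rho$ the proximal parameter and $a^t$ the aggregate plane. The trial point is $x^t-\nabla a^t/\rho$, and
$$\Delta_t=F_0(x^t)-a^t(x^t)+|\nabla a^t|^2/(2\rho).$$
The plane $a^t$ is a convex combination of oracle cuts, with weights $\pi^t$. Strong convexity gives $\vartheta(x^t,\pi^t)\le C\sqrt{\Delta_t}$. By [11, Propositions 3.1 and 4.1], we have $F_0(x^t)-F_0(\hat x)\le C\Delta_t$. Moreover, $\Delta_t$ does not increase at a null step and at most triples at a serious step.

If $\sum_t\sqrt{\Delta_t}$ were finite, the centers and the trial points would converge to $\hat x$. This contradicts Theorem 21, applied along the iterations at which the model is compressed. So the sum diverges.

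A serious step lowers $F_0$ by at least a fixed fraction of $\Delta_t$. Considering the last serious step between $t$ and $s$, if there is one, we obtain $\Delta_s\le C\Delta_t$ for all $s\ge t$. An iteration bound $O(\varepsilon^{-p})$ with $0<p<\frac12$ would thus give $\Delta_s=O(s^{-1/p})$, and the sum would converge. ∎

For convex pieces with Lipschitz gradients, [11, Theorem 4.1] gives $O(\ln(1/\varepsilon))$ iterations when $B\ge|I|$. If all pieces are active, part 2 shows that this threshold cannot be lowered.

## 5 Conclusion

A single bundle of recent points can serve the objective and any number of nonsmooth constraints. Its speed is set by the function with the most active pieces, and strict feasibility costs at most an additive constant in the number of oracle calls. The same number $m$ determines the optimal order $\nu^{1/m}$ and the smallest bundle dimension for which the stationarity measure can decrease linearly or faster.

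The rates concern nondegenerate minimizers, and the additive constants depend on the problem and the starting point. The lower bound uses $C^3$-perturbations, so it does not exclude higher orders on classes of smoother pieces.
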